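# Monotone Bayes decision functions for reliability acceptance sampling under step-stress partial accelerated life tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling plan should not reject a lot because a tested item lasted longer. We ask which priors on the acceleration factors of a type-I censored step-stress test guarantee this. We assume that lifetimes are exponential at each stress level and that the acceptance loss is strictly increasing in the hazard rate at normal stress. That rate has a prior of full support and is independent of the factors. For any number of steps, we prove that the Bayes decision function is monotone in the lifetimes, for all sample sizes, change times and rejection costs, if and only if the successive acceleration factors are independent and their logarithms are log-concave. If the prior is placed on a continuous nondecreasing acceleration curve, monotonicity fails for some three-level test unless the curve is known exactly. The one-step case corrects a theorem of Das and Pradhan, which is false for general priors but true for their uniform prior. For a nontrivial prior satisfying our condition, their adaptive rule of raising the stress after few failures is the only count-based rule that preserves monotonicity.

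## Abbreviation & Notation

| | |
|---|---|
| BSP | Bayesian reliability acceptance sampling plan |
| SSPALT | step-stress partial accelerated life test |
| OC | operating characteristic (probability of acceptance) |
| $n$, $k$ | sample size, number of stress increases |
| $\lambda=e^\theta$ | hazard rate at normal stress |
| $\phi_j=e^{\xi_j}$ | acceleration factor of the $j$th increase |
| $S_j$ | $\xi_1+\dots+\xi_j$, with $S_0=0$ |
| $d_j$, $w_j$ | number of failures and total time on test in stage $j$ |
| $h(\lambda)$, $C_r$ | loss on acceptance, loss on rejection |
| $H(x)$ | posterior expectation of $h(\lambda)$ given data $x$ |

## 1. Introduction

A BSP decides the fate of a lot by weighing the expected loss of acceptance against the cost of rejection. Lam (1994) studied such plans for type-I censored exponential data, and Lin et al. (2002) derived the Bayes decision function. For highly reliable products the stress is often raised during the test. Chen et al. (2022) and Prajapati and Kundu (2023) designed BSPs for simple step-stress tests under type-II censoring. Das and Pradhan (2024) treated type-I censoring and made the test adaptive, raising the stress only when few failures have been seen. They suggested tests with more stages as further work.

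The computation of the Bayes risk in Das and Pradhan (2024) rests on their Theorem 3.1. It states that, for arbitrary independent priors on the hazard rate and the acceleration factor, the posterior expected loss decreases with the total time on test in each stage. Das et al. (2025, Theorem 1) carry the statement over to competing risks. The property also matters in its own right. Without it, a producer may turn a rejection into an acceptance by making items fail sooner.

In this work we determine when longer lives can never count against the lot. Under the assumptions of Section 2, the results are the following.

1. With any number of steps, all plans are monotone exactly when the successive log acceleration factors are independent and log-concave (Theorem 3.1). The factors are allowed an arbitrary joint law, so their independence is a conclusion.
2. No nondegenerate prior on a continuous nondecreasing acceleration curve makes all three-level plans monotone, even in the weaker sense considered by Das and Pradhan (Theorem 3.3).
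3. In a simple step-stress test with a nontrivial prior of the kind in Theorem 3.1, threshold rules are the only count-based switching rules that preserve monotonicity (Theorem 4.1).

The closest general results concern monotone posteriors. Likelihood ratio conditions for these are given by Whitt (1979), Milgrom (1981) and Fahmy et al. (1982). For one signal with additive noise, the role of log-concavity is classical (Efron, 1965; Karlin, 1968), and Chambers and Healy (2011) construct reversals. Our one-step case adapts these ideas to censored life tests. Priors with independent increments of the log hazard were used as modelling devices by Gamerman (1991) and Arjas and Gasbarra (1994). To our knowledge it has not been shown before that monotonicity forces this structure, or that it excludes uncertain continuous acceleration curves.

Section 2 sets out the model. The characterization is stated in Section 3, and adaptive plans and the OC are treated in Section 4. Section 5 gives numerical examples, including a counterexample to the earlier theorem, and Section 6 concludes. The longer proofs are in the appendices.

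## 2. Model and Assumptions

Let $s_0<s_1<\dots<s_k$ be stress levels, where $s_0$ is the normal stress. A plan consists of a sample size $n$ and times $0=t_0<t_1<\dots<t_{k+1}$. Stress $s_j$ is applied during stage $j$, the interval $(t_j,t_{j+1}]$, and the test ends at $t_{k+1}$. Under the cumulative exposure model, the hazard rate in stage $j$ is
$$\lambda_j=\lambda\phi_1\cdots\phi_j=e^{\theta+S_j}.$$
For lifetimes $y_1,\dots,y_n$ the data are $x=(d_j,w_j)_{j=0}^k$, where
$$d_j=\#\{i:t_j<y_i\le t_{j+1}\},\qquad w_j=\sum_{i=1}^n\big(\min\{y_i,t_{j+1}\}-t_j\big)^+ .$$
For $k=1$, our $(d_0,d_1,w_0,w_1)$ is the $(d_1,d_2,w_1,w_2)$ of Das and Pradhan. Two assumptions hold throughout.

**(A1)** Under the prior, $\lambda$ is independent of $(\phi_1,\dots,\phi_k)$. This vector may have any distribution on $[1,\infty)^k$.

**(A2)** The prior of $\lambda$ gives positive probability to every open subinterval of $(0,\infty)$. The loss $h\ge0$ is strictly increasing, and $E[h(\lambda)]<\infty$.

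Let $\mathcal X$ be the set of all $x$ with integers $d_j\ge 0$ and reals $w_j\ge0$ such that $d_j=0$ whenever $w_j=0$. Let $\mathcal X^+$ be the subset on which every $w_j>0$. Put $K_{d,w}(z)=\exp(dz-we^z)$. With the factors integrated out, the likelihood of $\theta$ is
$$L(\theta;x)=E\prod_{j=0}^kK_{d_j,w_j}(\theta+S_j).$$
For $x\in\mathcal X$, each kernel and its derivative are bounded. Hence $L$ is positive, bounded and continuously differentiable in $\theta$. For fixed counts it is continuous in the $w_j$ on $\mathcal X$.

If $\pi$ is the prior of $\theta$, the posterior expected loss is
$$H(x)=\frac{\int h(e^\theta)L(\theta;x)\,\pi(d\theta)}{\int L(\theta;x)\,\pi(d\theta)} .$$
Testing costs are the same under both actions, so the Bayes decision function accepts exactly when $H(x)\le C_r$.

**Definition 2.1.** Fix the stress levels, the prior and $h$. The Bayes decision function is *monotone* if, in every plan, $H$ is nonincreasing in each of $y_1,\dots,y_n$. It is *stagewise monotone* if, in every plan, $H$ does not increase when a failure is postponed within its own stage.

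Thus monotonicity means that lengthening a life never turns acceptance into rejection, whatever the plan and $C_r$.

A random variable is called *log-concave* if it is constant or has a log-concave density. We use three standard facts (Karlin, 1968; Saumard and Wellner, 2014).

- **(F1)** Log-concave laws have moments of all orders, and the class is closed under weak limits.
- **(F2)** If $\xi$ is log-concave and $B$ is a bounded log-concave function, then $z\mapsto E[B(z+\xi)]$ is log-concave.
- **(F3)** If $g$ is a log-concave function and $\varepsilon>0$, then $g(z-\varepsilon)/g(z)\in[0,\infty]$ is nondecreasing where it is defined.

## 3. Monotonicity of the Bayes decision function

### 3.1. Characterization of the priors

**Theorem 3.1.** *Assume (A1) and (A2), and let $k\ge1$. The Bayes decision function is monotone if and only if $\phi_1,\dots,\phi_k$ are mutually independent and each $\log\phi_j$ is log-concave.*

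**Proof:** See Appendix B. ∎

The condition involves neither $h$ nor the prior of $\lambda$. In particular, it is necessary even for one fixed gamma prior and one fixed increasing quadratic loss.

Informally, independence arises as follows. After very many failures in stage $j$, the rate $\lambda_j$ is nearly known, and one more failure there says almost nothing about $\lambda$. Monotonicity requires a later failure to be no worse news than this one, and no better news than survival. So the later stages must say nothing about $\lambda$ once $\lambda_j$ is known.

**Corollary 3.2.** *Assume (A1) and (A2), and let $k=1$. Each of the following holds if and only if $\log\phi_1$ is log-concave:*

1. *the Bayes decision function is monotone;*
2. *it is stagewise monotone;*
3. *$H$ is nonincreasing in $w_1$ for all fixed $(d_0,d_1,w_0)$.*

**Proof:** Statement 1 implies statement 2. Since $H$ is always nonincreasing in $w_0$, statements 2 and 3 are equivalent by Lemma A.2. They imply log-concavity by Lemmas A.2 and B.2, and log-concavity implies statement 1 by Theorem 3.1. ∎

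Consequently, part (ii) of Theorem 3.1 of Das and Pradhan (2024) does not hold for general priors. The last step of its proof uses an inequality $u>v$ between an infimum and a supremum, whereas the preceding lines give $u\le v$. Their numerical work takes $\phi_1$ uniform on $(1,l)$. Then $\log\phi_1$ has density proportional to $e^z$ on $(0,\log l)$, so Corollary 3.2 supplies the monotonicity needed there.

For $k\ge2$ the two notions in Definition 2.1 differ. Let $(\phi_1,\phi_1\phi_2)$ be the order statistics of two independent uniform variables on $(1,l)$. Each factor can be close to $l$, but their product cannot exceed $l$. The factors are therefore dependent, and monotonicity fails.

In this example, put $\theta_j=\theta+S_j$. Given $\theta$ and $x$, the density of $(\theta_1,\theta_2)$ is proportional to
$$e^{\theta_1+\theta_2}K_{d_1,w_1}(\theta_1)K_{d_2,w_2}(\theta_2)\,1\{\theta\le\theta_1\le\theta_2\le\theta+\log l\}.$$
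This function is multivariate totally positive of order two in $(\theta,\theta_1,\theta_2)$. Hence $(\theta_1,\theta_2)$ is stochastically increasing in $\theta$ (Karlin and Rinott, 1980), and Lemma A.2 gives stagewise monotonicity.

### 3.2. Priors on a life–stress relationship

In applications the prior usually comes from a relationship that covers a whole range $[s_0,s^*]$ of stresses. Let the hazard rate at stress $s$ be $\lambda e^{\Psi(s)}$. Here $\Psi$ is a random nondecreasing function, independent of $\lambda$, with $\Psi(s_0)=0$. A test at levels $s_0<\dots<s_k$ then has $S_j=\Psi(s_j)$.

**Theorem 3.3.** *Assume (A2), and suppose that $\Psi(s)$ is nondegenerate for some $s$.*

*(i) If $\Psi$ has continuous paths, there are levels $s_0<s_1<s_2\le s^*$ at which the Bayes decision function is not stagewise monotone.*

*(ii) If $\Psi$ is continuous in probability, there are such levels at which it is not monotone.*

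**Proof:** See Appendix C. ∎

Part (i) covers the Arrhenius and inverse power laws with any nondegenerate prior on a positive slope. It equally covers monotone splines and nonparametric priors on continuous nondecreasing curves. Making the curve more flexible therefore cannot remove the effect. Part (ii) also covers jump processes such as the gamma process.

## 4. Adaptive plans and the operating characteristic

### 4.1. Switching rules that preserve monotonicity

Let $k=1$ and write $\phi=\phi_1$. A count-based rule is a map $\delta:\{0,\dots,n-1\}\to\{0,1\}$, and the stress is raised at $t_1$ exactly when $\delta(d_0)=1$. If it is not raised, the likelihood is $\lambda^{d_0+d_1}e^{-\lambda(w_0+w_1)}$. Das and Pradhan chose $\delta(d)=1\{d<m\}$ to save the cost of acceleration. The next theorem gives a different reason for that choice.

**Theorem 4.1.** *Assume (A1) and (A2). Let $\log\phi$ be log-concave with $P(\phi>1)>0$, and fix $n,t_1,t_2$. Then $H$ is nonincreasing in each lifetime if and only if $\delta(d)=1\{d<m\}$ for some $m\in\{0,\dots,n\}$.*

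**Proof:** Let $\delta$ be a threshold rule. Increases of a lifetime that leave the stress decision unchanged are covered by Theorem 3.1, applied to the given prior or to $\phi\equiv1$. It remains to move a failure from $t_1$ to $t_1+\varepsilon$ when $d_0=m$. The ratio of the new likelihood to the old one is
$$e^{-\lambda\varepsilon}\,E\big[\phi^{d_1+1}e^{-\lambda(\phi-1)(w_1+\varepsilon)}\big].$$
This decreases in $\lambda$, so $H$ does not increase.

If $\delta$ is not a threshold rule, then $\delta(d-1)=0$ and $\delta(d)=1$ for some $1\le d\le n-1$. Let $d-1$ items fail before $t_1$, one fail at $t_1$, and the others survive the test. Then $w_1=(n-d)(t_2-t_1)>0$. Postponing the failure at $t_1$ by $\varepsilon$ multiplies the likelihood by
$$e^{-\lambda\varepsilon}\big/E\big[e^{-\lambda(\phi-1)w_1}\big].$$
At $\varepsilon=0$ this is strictly increasing in $\lambda$. By (A2) and continuity, $H$ strictly increases for small $\varepsilon>0$. ∎

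### 4.2. The operating characteristic

**Corollary 4.2.** *Let the prior satisfy the condition of Theorem 3.1, and let the stress schedule be fixed in advance. If the actual lifetimes are independent, exponential or not, making them stochastically larger cannot lower the OC. In particular, the OC is nonincreasing in each true hazard rate $\lambda_j$.*

**Proof:** Couple the lifetimes through their quantile functions and apply Theorem 3.1. ∎

Adaptive plans need a further condition, because a better lot is more likely to be put under high stress. Let $H_0(d,w)$ be the posterior expected loss for the likelihood $\lambda^de^{-\lambda w}$. By (A2) it is strictly increasing in $d$ and strictly decreasing in $w>0$. Let $P(\lambda^\circ,\phi^\circ)$ be the OC when the true parameters are $\lambda^\circ$ and $\phi^\circ$.

**Theorem 4.3.** *Assume (A1) and (A2). Let $\log\phi$ be log-concave with $E[\phi^n]<\infty$, and let $1\le m\le n-1$. Suppose $H_0(n,nt_1)>C_r$, so that the lot is rejected if all items fail just after $t_1$. Under the threshold rule, $P(\lambda^\circ,\phi^\circ)$ is nonincreasing in $\lambda^\circ$ for every $\phi^\circ\ge1$ if and only if*
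$$H_0\big(m,\;nt_1+(n-m)(t_2-t_1)\big)\ge C_r. \tag{1}$$

**Proof:** Let $A(\lambda^\circ)$ be the probability that $d_0\ge m$ and the lot is accepted. It does not depend on $\phi^\circ$. On $\{d_0\ge m\}$ there are at least $m$ failures, and the total time on test is almost surely less than the time in (1). With positive probability there are exactly $m$ failures and the total time is within any given distance of that bound. Hence $A\equiv0$ if (1) holds, and $A>0$ everywhere otherwise.

Suppose (1) holds. Almost surely, the lot is accepted exactly when $d_0<m$ and the plan that always raises the stress accepts it. Both events are increasing in the lifetimes under that fixed schedule. The coupling of Corollary 4.2 now applies.

Suppose (1) fails. Fix $\lambda^\circ$ and let $\phi^\circ\to\infty$. On $\{d_0<m\}$ the survivors fail at times $t_1+E_i/(\lambda^\circ\phi^\circ)$, with $E_i$ standard exponential. Eventually all of them fail before $t_2$, and $w_1\to0$. Since $E[\phi^n]<\infty$, dominated convergence gives
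$$H\to H_0(n,w_0)\ge H_0(n,nt_1)>C_r .$$
Thus $P(\lambda^\circ,\phi^\circ)\to A(\lambda^\circ)$. As $A>0$ and $A(0+)=0$, there are $\lambda'<\lambda''$ with $A(\lambda')<A(\lambda'')$. For large $\phi^\circ$ we get $P(\lambda',\phi^\circ)<P(\lambda'',\phi^\circ)$. ∎

The value of $\phi^\circ$ in the last step may lie outside the support of the prior.

## 5. Numerical study

We take $h(\lambda)=2+3\lambda+2\lambda^2$ and a gamma prior for $\lambda$ with shape 3 and rate 1, as in the example of Das and Pradhan.

### 5.1. A counterexample

Let $\phi$ equal 1 or 10 with probability $1/2$ each. Take $n=3$, $t_1=1/6$ and $t_2=1/2$, and suppose that all three items fail in the accelerated stage. Put $b_\phi=1.5+\phi w_1$. The posterior weight of $\phi$ is proportional to $\phi^3b_\phi^{-6}$, and the expected loss given $\phi$ is $2+18/b_\phi+84/b_\phi^2$.

**Table 1.** Longer lives turn acceptance into rejection at $C_r=20$.

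| Mean life after $t_1$ | $w_1$ | Posterior odds of $\phi=1$ | Loss given $\phi=1$ | Loss given $\phi=10$ | $H$ | Decision |
|---|---|---|---|---|---|---|
| 0.10 | 0.30 | 0.244 | 37.93 | 10.15 | 15.60 | accept |
| 0.25 | 0.75 | 4.096 | 26.59 | 5.04 | 22.36 | reject |

Very early failures are attributed to the stress, while somewhat later ones are attributed to the lot. Both values of $H$ are continuous under weak convergence of priors on $[1,10]$, so the reversal persists for smooth prior densities. The sample is complete, so the example also applies to the type-II setting of Das et al. (2025) with one cause of failure.

The reversal can occur with probability tending to one. Keep these priors, always raise the stress, and take $t_1=n^{-2}$ and $t_2=1$. As $n\to\infty$, we have $P(d_0=0)\to1$, $w_0\to0$, and $d_1/w_1\to\mu=\lambda^\circ\phi^\circ$ in probability. Therefore, in probability,
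$$H\to\frac{e^{-\mu}h(\mu)+10^{-3}e^{-\mu/10}h(\mu/10)}{e^{-\mu}+10^{-3}e^{-\mu/10}} .$$
For $\phi^\circ=10$, the limit is $76.1$ at $\lambda^\circ=0.6$ and $11.7$ at $\lambda^\circ=1.5$. With $C_r=30$, the OC of the better lot tends to 0 and that of the worse lot tends to 1.

### 5.2. The uniform prior

For $\phi$ uniform on $(1,10)$ and $C_r=30$, Das and Pradhan report the optimal plan $(n,t_1,t_2,m)=(3,\,0.169,\,0.238,\,2)$. Here $H_0(3,0.507)=50.9$ and $H_0(2,0.576)=35.7$. By Theorems 4.1 and 4.3, this plan is monotone in the lifetimes, and its OC is nonincreasing in $\lambda^\circ$ for every true acceleration factor. If the same plan were run with $C_r=40$, the first property would remain and the second would fail.

## 6. Conclusion

Under (A1) and (A2), an SSPALT gives monotone Bayes decisions for all plans exactly when the log hazard rate has independent log-concave increments across the stress levels. Independent uniform, Pareto, truncated gamma or truncated lognormal factors all qualify. Nondegenerate discrete factors and dependent factors do not, and every uncertain continuous acceleration curve fails at some three levels.

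The negative results assert that some plan and some rejection cost give a reversal. A particular plan, including a cost-optimal one, may be monotone under other priors. Priors in which $\lambda$ depends on the factors are not covered, and we have not characterized stagewise monotonicity for $k\ge2$.

## Appendix A. Reduction to predictive hazard rates

Let $b(z)=e^z-1-z$. As a function of $z$, the kernel $K_{N,Ne^{-z_0}}(z)$ is proportional to $e^{-Nb(z-z_0)}$.

**Lemma A.1.** *Let $\nu$ be a finite measure on an open interval $J$ that charges every open subinterval, and let $z_0\in J$. Let $q$ be nondecreasing on $J$, with $q(z)<q(z')$ whenever $z<z_0<z'$. Let $r$ be strictly increasing (decreasing) near $z_0$, and let $q$, $r$ and $qr$ be $\nu$-integrable. If $\nu_N$ is the probability measure proportional to $e^{-Nb(z-z_0)}\nu(dz)$, then $\mathrm{Cov}_{\nu_N}(q,r)$ is positive (negative) for all large $N$.*

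**Proof:** It suffices to treat the case where $r$ is strictly increasing on an open interval $U\ni z_0$. The covariance has the sign of
$$\iint\{q(z')-q(z)\}\{r(z')-r(z)\}\,e^{-N[b(z-z_0)+b(z'-z_0)]}\,\nu(dz)\,\nu(dz').$$
Choose $c>0$ with $b(z-z_0)\ge c$ outside $U$. The complement of $U\times U$ contributes at most $Ce^{-Nc}$ in absolute value, where $C$ does not depend on $N$.

On $U\times U$ the integrand is nonnegative. Choose an open interval $U'\subset U$ containing $z_0$ on which $b(z-z_0)\le c/4$. The pairs $z<z_0<z'$ in $U'$ contribute at least $c'e^{-Nc/2}$ with $c'>0$. This term dominates for large $N$. ∎

Write $x+e_j$ for $x$ with $d_j$ increased by one. When $w_j>0$, define
$$r_j(\theta;x)=\frac{L(\theta;x+e_j)}{L(\theta;x)}=E[\lambda_j\mid\theta,x]=-\frac{\partial}{\partial w_j}\log L(\theta;x).$$
Consider the following conditions, each required for all $x\in\mathcal X$.

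- **(C1)** $r_j(\theta;x)$ is nondecreasing in $\theta$ whenever $w_j>0$.
- **(C2)** $r_i(\theta;x)/r_j(\theta;x)$ is nonincreasing in $\theta$ whenever $i>j$ and $w_i,w_j>0$.

By continuity it is enough to check them on $\mathcal X^+$. There, by taking products, it is enough to check (C2) for $i=j+1$.

**Lemma A.2.** *Stagewise monotonicity is equivalent to (C1), and also to $H$ being nonincreasing in every $w_j$. Monotonicity is equivalent to (C1) and (C2) together.*

**Proof:** *Sufficiency.* Fix $\theta<\theta'$ and put $R(x)=L(\theta';x)/L(\theta;x)$. If a change of data increases none of these ratios, the posterior decreases in the likelihood ratio order, and $H$ does not increase. Under (C1),
$$\partial\log R/\partial w_j=r_j(\theta;x)-r_j(\theta';x)\le0 .$$
So $H$ is nonincreasing in every $w_j$, which implies stagewise monotonicity.

For $j<k$, moving a failure from $t_{j+1}$ to $t_{j+1}+\varepsilon$ can be done in two steps. First $w_{j+1}$ increases by $\varepsilon$. Then data of the form $x+e_j$ become $x+e_{j+1}$, which multiplies the likelihood by $r_{j+1}/r_j$. By (C1) and (C2), neither step increases $R$. Finally, moving a failure from $t_{k+1}$ to a later time multiplies the likelihood by $1/r_k$, and (C1) applies.

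*Necessity.* Fix $x\in\mathcal X^+$ and $j$, and take $n=\sum_id_i+2$. Let $d_i$ items fail at the midpoint of stage $i$, for each $i$, and let one item survive the test. Let the remaining, marked, item fail either at the midpoint or at the right endpoint of stage $j$. The total time on test in each stage is its length times a positive number that does not depend on the lengths. So the lengths can be chosen to make the data equal to $x+e_j$.

Moving the marked failure around the midpoint shows that stagewise monotonicity makes $H(x+e_j)$ nonincreasing in $w_j$ near every point. Hence
$$H(x^{j,v}+e_j)\le H(x+e_j),\qquad v>0, \tag{2}$$
where $x^{j,v}$ is $x$ with $w_j$ increased by $v$. Postponing the marked failure from the right endpoint by $\varepsilon\downarrow0$ shows that monotonicity gives
$$H(x+e_{j+1})\le H(x+e_j),\qquad j<k. \tag{3}$$

Write either inequality as $H(x'')\le H(x')$. We claim that $r=L(\cdot\,;x'')/L(\cdot\,;x')$ is nonincreasing. Otherwise, being continuously differentiable, it is strictly increasing near some $z_0$. Add $N$ to $d_0$ and $Ne^{-z_0}$ to $w_0$ in both data sets. The inequality persists, since (2) and (3) hold throughout $\mathcal X^+$. With $\nu=L(\cdot\,;x')\pi$ and $q(\theta)=h(e^\theta)$, the left side minus the right side is now
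$$\mathrm{Cov}_{\nu_N}(q,r)\big/E_{\nu_N}[r].$$
By Lemma A.1 this is positive for large $N$, a contradiction.

Applied to (3), the claim gives (C2). Since $\int_0^\infty\lambda_je^{-v\lambda_j}\,dv=1$, we also have
$$\frac1{r_j(\theta;x)}=\int_0^\infty\frac{L(\theta;x^{j,v}+e_j)}{L(\theta;x+e_j)}\,dv .$$
Applied to (2), the claim shows that the integrand is nonincreasing in $\theta$. This gives (C1). ∎

## Appendix B. Proof of Theorem 3.1

Let $G_N$ have the gamma distribution with shape $N$ and rate $N$. The density $\kappa_N$ of $\log G_N$ is proportional to $K_{N,N}$, and $E|G_N-1|\le N^{-1/2}$. The first lemma uses the device behind the Post–Widder inversion formula.

**Lemma B.1.** *Let $\xi$ be a real random variable. If $E[K_{N+1,N}(z+\xi)]/E[K_{N,N}(z+\xi)]$ is nondecreasing in $z$ for every $N\ge1$, then $\xi$ is log-concave.*

**Proof:** Call the ratio $r(z)$, and put $M(z)=E[K_{N,N}(z+\xi)]$. Then $(\log M)'=N-Nr$, so $M$ is log-concave. Now $M$ is proportional to the density of $\log G_N-\xi$, with $G_N$ independent of $\xi$. This variable converges in distribution to $-\xi$, and (F1) applies. ∎

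**Lemma B.2.** *Assume (C1). Then every $S_j$ is log-concave. Suppose further that $j<k$ and that $S_j$ is nondegenerate. For positive $v_{j+1},\dots,v_k$ put*
$$V=\sum_{i>j}v_ie^{S_i-S_j},\qquad c(\sigma,u)=E[e^{-uV}\mid S_j=\sigma],$$
*using a regular conditional distribution. There is a set of values of $S_j$, of probability one, on which $c(\cdot,u)$ is nondecreasing for every $u>0$. If (C2) also holds, the set can be chosen so that each $c(\cdot,u)$ is constant on it.*

**Proof:** Apply (C1) to the data with $d_j=w_j=N$ and all other entries zero. Lemma B.1 shows that $S=S_j$ is log-concave.

Now let $S$ have density $g$, and fix $u>0$. Take the data $x_N$ with

- $d_i=w_i=0$ for $i<j$,
- $d_j=w_j=N$,
- $d_i=0$ and $w_i=uv_i$ for $i>j$.

For a bounded continuous function $f$ on $(0,\infty)$, define
$$T_Nf(\sigma)=E\big[\kappa_N(S-\sigma)f(e^{S-\sigma}V)\big],\qquad Tf(\sigma)=g(\sigma)E[f(V)\mid S=\sigma].$$
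Conditioning on $S=\sigma+z$ gives
$$\|T_Nf-Tf\|_1\le\int\kappa_N(z)\Big\{E|f(e^zV)-f(V)|+\|Tf(\cdot+z)-Tf\|_1\Big\}dz .$$
The expression in braces is bounded and tends to 0 as $z\to0$. Hence $T_Nf\to Tf$ in $L^1(\mathbb R)$.

Take $f_0(t)=e^{-ut}$ and $f_1(t)=te^{-ut}$. Then
$$\gamma_N(\sigma):=\sum_{i>j}v_i\,r_i(-\sigma;x_N)=\frac{T_Nf_1(\sigma)}{T_Nf_0(\sigma)},$$
and
$$\int|r_j(-\sigma;x_N)-1|\,T_Nf_0(\sigma)\,d\sigma\le\int\kappa_N(z)|e^z-1|\,dz\le N^{-1/2}.$$
So along a subsequence, for almost every $\sigma$ with $g(\sigma)>0$,
$$r_j(-\sigma;x_N)\to1,\qquad \gamma_N(\sigma)\to\gamma(\sigma,u):=\frac{Tf_1(\sigma)}{Tf_0(\sigma)}=-\frac{\partial}{\partial u}\log c(\sigma,u).$$

By (C1), $\gamma_N$ is nonincreasing. Hence $\gamma(\cdot,u)$ is nonincreasing outside a null set. Under (C2), $\gamma_N(\sigma)/r_j(-\sigma;x_N)$ is nondecreasing in $\sigma$ and has the same limit. In that case $\gamma(\cdot,u)$ is constant outside the null set.

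Remove the union of these null sets over rational $u$. By continuity in $u$, the conclusions then hold for all $u>0$. The lemma follows from $c(\sigma,u)=\exp\{-\int_0^u\gamma(\sigma,t)\,dt\}$. ∎

**Proof of necessity.** Suppose the decision function is monotone. By Lemma A.2, (C1) and (C2) hold.

*Step 1: $S_j$ is independent of $(\xi_{j+1},\dots,\xi_k)$ for $0\le j<k$.* This is clear if $S_j$ is constant. Otherwise Lemma B.2 gives
$$E[1\{S_j\in B\}e^{-V}]=P(S_j\in B)\,E[e^{-V}]$$
for every Borel set $B$ and all positive $v_i$. By uniqueness of Laplace transforms, $S_j$ is independent of $(e^{S_i-S_j})_{i>j}$. This vector determines $(\xi_{j+1},\dots,\xi_k)$.

*Step 2: the $\xi_j$ are mutually independent.* Let $1\le j<k$, $u\ge0$, and $Z=\sum_{i>j}u_i\xi_i$ with $u_i\ge0$. Step 1 at $j-1$ and at $j$ gives
$$E[e^{-uS_{j-1}}]\,E[e^{-u\xi_j-Z}]=E[e^{-uS_j-Z}]=E[e^{-uS_{j-1}}]\,E[e^{-u\xi_j}]\,E[e^{-Z}].$$
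Cancelling the first factor shows that $\xi_j$ is independent of $(\xi_{j+1},\dots,\xi_k)$. As this holds for each $j$, the variables are mutually independent.

*Step 3: each $\xi_j$ is log-concave.* If $S_{j-1}$ is constant, this follows from Lemma B.2. Otherwise $S_{j-1}$ has a log-concave density $g$, which we take to be positive exactly on an open interval $I$. Choose $\varepsilon>0$ smaller than the length of $I$. On the interval $J=I\cup(I+\varepsilon)$, put
$$f(z)=g(z)+g(z-\varepsilon),\qquad q(z)=g(z-\varepsilon)/f(z).$$
By (F3), $q$ is nondecreasing. It is not constant, because a probability density cannot be proportional to a translate of itself. So there is $z_*\in J$ with $q(z)<q(z')$ whenever $z<z_*<z'$.

Fix an integer $p\ge1$ and put
$$M(z)=E[K_{p,p}(z+\xi_j)],\qquad r(z)=E[K_{p+1,p}(z+\xi_j)]/M(z).$$
Suppose $r$ is not nondecreasing. Being continuously differentiable, it is then strictly decreasing near some $z_0$. Let
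$$\theta=z_0-z_*,\qquad \tilde q(z)=q(z-\theta),\qquad \nu(dz)=f(z-\theta)M(z)\,dz\ \text{ on } J+\theta.$$
Let $x$ have $(d_{j-1},w_{j-1})=(N,Ne^{-z_0})$ and $(d_j,w_j)=(p,p)$, with all other entries zero. Since $S_{j-1}$ and $\xi_j$ are independent,
$$r_j(\theta+\varepsilon;x)-r_j(\theta;x)=\frac{E_{\nu_N}[\tilde qr]}{E_{\nu_N}[\tilde q]}-\frac{E_{\nu_N}[(1-\tilde q)r]}{E_{\nu_N}[1-\tilde q]}=\frac{\mathrm{Cov}_{\nu_N}(\tilde q,r)}{E_{\nu_N}[\tilde q]\,E_{\nu_N}[1-\tilde q]} .$$
The functions $\tilde q$, $M$ and $Mr$ are bounded, so Lemma A.1 applies. It makes the difference negative for large $N$, contrary to (C1). Thus $r$ is nondecreasing for every $p$, and $\xi_j$ is log-concave by Lemma B.1. ∎

**Proof of sufficiency.** Let the $\xi_j$ be independent and log-concave, with laws $Q_j$, and let $x\in\mathcal X^+$. Define
$$B_k=K_{d_k,w_k},\qquad B_j(z)=K_{d_j,w_j}(z)\,E[B_{j+1}(z+\xi_{j+1})]\quad(j<k).$$
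These functions are positive and bounded, and they are log-concave by (F2).

Given $\theta$ and $x$, the variables $\theta_j=\theta+S_j$ form a Markov chain started at $\theta$. Given $\theta_j=z$, the increment $\xi_{j+1}$ has law proportional to $B_{j+1}(z+\zeta)\,Q_{j+1}(d\zeta)$. We apply (F3) twice.

(a) Since $B_{j+1}$ is log-concave, the law of the increment $\xi_{j+1}$ decreases in $z$ in the likelihood ratio order.

(b) The law of the next state $\theta_{j+1}$ is stochastically increasing in $z$. Indeed, either $\theta_{j+1}$ equals $z$ plus a constant, or its density at $z'$ is proportional to $g_{j+1}(z'-z)B_{j+1}(z')$, where $g_{j+1}$ is the log-concave density of $Q_{j+1}$.

By (b) and induction, each $\theta_j$ is stochastically increasing in $\theta$. Hence $r_j(\theta;x)=E[e^{\theta_j}\mid\theta,x]$ is nondecreasing, which is (C1). Also,
$$\frac{r_{j+1}(\theta;x)}{r_j(\theta;x)}=E[e^{\xi_{j+1}}\mid\theta,\;x+e_j].$$
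Apply (a) and (b) to the data $x+e_j$. By (a), the right side is the expectation of a nonincreasing function of $\theta_j$. By (b), it is therefore nonincreasing in $\theta$, which is (C2). Lemma A.2 completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

Suppose that the decision function is stagewise monotone for all levels $s_0<s_1<s_2\le s^*$. By Lemmas A.2 and B.2, every $\Psi(s)$ is log-concave and so has a finite second moment.

Fix such levels, and put $S=\Psi(s_1)$ and $\eta=\Psi(s_2)-\Psi(s_1)\ge0$. We claim that $\mathrm{Cov}(S,\eta)\le0$. This is clear if $S$ is constant. Otherwise, Frullani's integral and Tonelli's theorem give
$$E[\eta\mid S=\sigma]=\int_0^\infty\frac{e^{-u}-E[\exp(-ue^\eta)\mid S=\sigma]}{u}\,du .$$
By Lemma B.2 with $V=e^\eta$, this is nonincreasing in $\sigma$ on a set of probability one. The claim follows from Chebyshev's covariance inequality.

Now fix $s\in(s_0,s^*]$. Divide $[s_0,s]$ into $N$ equal parts, and let $\Delta_1,\dots,\Delta_N\ge0$ be the increments of $\Psi$ over them. Applying the claim at each interior division point gives
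$$\mathrm{Var}\,\Psi(s)\le\sum_{i=1}^N\mathrm{Var}\,\Delta_i. \tag{4}$$

(i) The right side of (4) is at most $E[\Psi(s)\max_i\Delta_i]$. If the paths are continuous, the variable inside this expectation tends to 0, and it is bounded by $\Psi(s)^2$. By dominated convergence, $\mathrm{Var}\,\Psi(s)=0$ for every $s$, contrary to the hypothesis.

(ii) Suppose the decision function is monotone for all such levels. Then (4) holds, and each $\Delta_i$ is log-concave by Theorem 3.1. A nonnegative log-concave variable has an increasing failure rate, so its variance is at most its squared mean (Barlow and Proschan, 1975). Hence
$$\mathrm{Var}\,\Psi(s)\le\sum_i(E[\Delta_i])^2\le E[\Psi(s)]\,\max_iE[\Delta_i].$$
Continuity in probability and domination by $\Psi(s^*)$ make $E[\Psi(\cdot)]$ continuous, hence uniformly continuous, on $[s_0,s^*]$. The right side therefore tends to 0, and we reach the same contradiction. ∎
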